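\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Jb}{\overline{J}}

\title{Output Feedback Stabilization via Policy Gradient Methods\\ Can Fail on Two-Input Symmetric Collocated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discount method learns a stabilizing static output feedback gain by running policy gradient on a sequence of discounted costs. Zhang, Chi, Wang and Ye proved that it succeeds when the cost is uniformly bounded over approximate stationary points, and they verified this hypothesis for a class of single-input symmetric collocated systems. We study how far the verification extends to $m$ inputs and $n$ states, for symmetric collocated systems that a symmetric gain can stabilize. For every $n\ge5$ we construct an open set of such systems, with two inputs and one unstable mode, on which the bound is infinite for all cost weights. If the second actuator is weak enough, the method itself never finds a stabilizing gain when run with accurate estimates, although it succeeds once the first actuator and sensor are removed. In the other direction, the bound is finite for every controllable system in the class with $n\le m+1$ and for almost every one with $n=m+2$, while it is infinite for some system whenever $m\ge2$ and $n\ge m+3$. Restricting the search to symmetric gains gives an explicit finite bound in all dimensions.
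\end{abstract}

\section{Introduction}
Policy gradient (PG) methods solve the linear quadratic regulator problem from rollouts alone, provided that they start from a stabilizing gain~\cite{fazel}. Discount methods remove this requirement~\cite{lamperski,perdomo,zhao}. They begin with a heavily discounted cost, which is finite at the zero gain, and raise the discount factor $\gamma$ in stages until it reaches one. Under state feedback, gradient dominance guarantees progress at every stage.

Zhang, Chi, Wang and Ye~\cite{source} carried this approach over to static output feedback (SOF), where a stage can only be expected to reach an $\epsilon$-stationary point. Their iteration and sample bounds are polynomial in $\Jb$, the supremum of the discounted cost over all such points. They prove that $\Jb<\infty$ for a class of single-input systems with a symmetric state matrix and sensors collocated with the actuator~\cite[Proposition D.1]{source}. They also sketch a multi-input extension, in which the system and the gain are both block diagonal and the problem splits into single-input problems.

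Symmetric collocated systems model resistor--capacitor networks and thermal processes, and they are among the most tractable plants in control~\cite{willems,pates}. It is natural to hope that the guarantee holds for them with a full gain matrix. This leads to our question: \textit{For which numbers of inputs and states does this structure make $\Jb$ finite, and can the method actually fail when it does not?} We consider throughout the systems that a symmetric gain can stabilize, and obtain the following results.

$\bullet$ {\bf Failure with Two Inputs.} For every $n\ge5$ there is an open set of two-input systems with $\Jb=\infty$ for all weights (Theorem~\ref{thm:fail}). Their state matrices are arbitrarily close to rank one. If the second actuator is weak enough and the estimates are accurate, every stage of the discount method ends with closed-loop spectral radius above $r$, where $r>1$ can be prescribed. With the weak actuator and its sensor alone, the method succeeds. Thus adding a collocated actuator--sensor pair can make it fail.

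$\bullet$ {\bf The Threshold in the Dimensions.} With $m$ inputs and an unrestricted gain, $\Jb<\infty$ for every controllable system with $n\le m+1$, and for $n=m+2$ under an explicit generic condition (Theorem~\ref{thm:small}). For all $m\ge2$ and $n\ge m+3$, some system has $\Jb=\infty$. In particular, the bound is finite for almost every two-input system if and only if $n\le4$ (Corollary~\ref{cor}).

$\bullet$ {\bf An Explicit Bound for Symmetric Gains.} Over symmetric gains, the analogue of $\Jb$ tends to the optimal cost as $\epsilon\to0$, in every dimension (Theorem~\ref{thm:sym}). For $m=1$ this makes~\cite[Proposition D.1]{source} quantitative.

The closest earlier work is the following.

$\bullet$ {\bf Output Feedback Landscapes.} For general systems the stabilizing set can be disconnected and the cost can have spurious stationary points~\cite{bu,fatkhullin}. Feng and Lavaei~\cite{feng} follow locally optimal decentralized gains under damping and point out that their costs may be unbounded. SOF stabilization was recently proved NP-hard~\cite{lofberg,ahmadi}. These results do not decide our question, since on our class a stabilizing gain can be found by convex optimization. Our construction uses the known tendency of spectral radius minimizers to have multiple roots~\cite{blondel}.

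$\bullet$ {\bf Symmetric Systems.} Explicit stabilizing and optimal controllers for symmetric systems appear in~\cite{tan,pates}. Convexity of quadratic costs under symmetric feedback is also known~\cite{xiao,dhingra}, and Theorem~\ref{thm:sym} applies that idea. Theorems~\ref{thm:fail} and~\ref{thm:small} concern the unrestricted gains over which the algorithm of~\cite{source} searches.

{\bf Notation.} We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, $\mathbb S^n$ for the real symmetric matrices, and $e_i$ for the standard basis vectors. The spectral radius is $\rho(\cdot)$. For a polynomial $\chi$, $\rho(\chi)$ is the largest modulus of a root, with $\rho(1)=0$. Roots of that modulus are called peripheral and are counted with multiplicity.

\section{Problem Formulation and Preliminaries}
\subsection{Problem Formulation}
Consider the system $x_{t+1}=Ax_t+Bu_t$, $y_t=Cx_t$ with $n$ states, $m$ inputs and $\rho(A)\ge1$. The feedback is $u_t=-Ky_t$, and $x_0$ has zero mean and identity covariance. The weights satisfy $\ell_0I\preceq Q,R\preceq\ell_1I$ with $\ell_0>0$. Put
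\[
A_K=A-BKC,\qquad H=Q+C^\top K^\top RKC,\qquad \mathcal S_\gamma=\{K:\gamma\rho(A_K)^2<1\}.
\]
For $K\in\mathcal S_\gamma$, let $P$ and $\Sigma$ solve
\begin{equation}\label{eq:lyap}
P=H+\gamma A_K^\top PA_K,\qquad \Sigma=I+\gamma A_K\Sigma A_K^\top .
\end{equation}
The discounted cost and its gradient are~\cite[Section 2]{source}
\begin{equation}\label{eq:grad}
J_\gamma(K)=\Tr P=\Tr(H\Sigma),\qquad
\nabla J_\gamma(K)=2\big(RKC-\gamma B^\top PA_K\big)\Sigma C^\top .
\end{equation}
We set $J_\gamma=\infty$ outside $\mathcal S_\gamma$. The series $J_\gamma(K)=\sum_t\gamma^t\|H^{1/2}A_K^t\|_F^2$ gives
\begin{equation}\label{eq:lower}
J_\gamma(K)\ge\ell_0\big(1+\|KC\|_F^2\big),\qquad J_\gamma(K)\ge\frac{\ell_0}{1-\gamma\rho(A_K)^2}.
\end{equation}
For $\epsilon>0$ and $0<\gamma_0<\rho(A)^{-2}$, the uniform cost bound of~\cite{source} is
\[
\Jb=\sup\big\{J_\gamma(K):\ \gamma\in[\gamma_0,1],\ K\in\mathcal S_\gamma,\ \|\nabla J_\gamma(K)\|_F\le\epsilon\big\}.
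\]

\begin{definition}(Symmetric Collocated Systems)
A system is symmetric collocated if $A=A^\top$ and $C=TB^\top$, where $B$ and $T$ have full column rank. The class $\mathcal C(m,n)$ consists of those that satisfy
\[
\mu:=\max\{\|Ax\|:\ B^\top x=0,\ \|x\|\le1\}<1 .
\]
A system is in normal form if
\begin{equation}\label{eq:normal}
A=\begin{bmatrix}X&E^\top\\E&D\end{bmatrix},\qquad B=C^\top=\begin{bmatrix}I_m\\0\end{bmatrix}.
\end{equation}
\end{definition}

The next lemma shows that $\mathcal C(m,n)$ is the natural multi-input version of the class in~\cite{source}. It is proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:normal}
\begin{enumerate}[leftmargin=*]
\item An orthogonal change of state and a surjective linear map $K\mapsto\widetilde K$ bring any symmetric collocated system to normal form, with new positive definite weights and the same cost. Stationary points correspond, and $\|\nabla_{\widetilde K}J_\gamma\|_F\le c\|\nabla_KJ_\gamma\|_F$ with $c$ depending only on $B,C$.
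\item In normal form, $\min_{K\in\mathbb S^m}\rho(A_K)=\mu$. We denote a minimizer by $K_\mu$.
\item Let $m=1$. As in~\cite[Proposition D.1]{source}, suppose that $A$ has one eigenvalue outside $[-1,1]$, that the others lie in $(-1,1)$, and that $B^\top(I-A^2)^{-1}B<0$. Then $\mu<1$.
\end{enumerate}
\end{lemma}

\subsection{Runs of the Discount Method}
Our negative result uses only three properties of the algorithm.

\begin{definition}(Run)
Fix $\epsilon$, $\gamma_0$ and a nondecreasing function $\Phi:(0,\infty)\to(0,\infty)$. A run is a finite or infinite sequence $(\gamma_k,K_k)_{k\ge0}$ with $K_0=0$ such that, for each $k$:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $K_{k+1}$ and $K_k$ lie in the same connected component of $\mathcal S_{\gamma_k}$;
\item $J_{\gamma_k}(K_{k+1})\le J_{\gamma_k}(K_k)$ and $\|\nabla J_{\gamma_k}(K_{k+1})\|_F\le\epsilon$;
\item $\gamma_{k+1}\ge\gamma_k$ and $J_{\gamma_{k+1}}(K_{k+1})\le\Phi\big(J_{\gamma_k}(K_{k+1})\big)$.
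\end{enumerate}
\end{definition}

Consider Algorithm~2 of~\cite{source}, with decay factor $\zeta\in(0,1)$ and the parameters of its Theorem~2. Call its estimates \emph{accurate} if gradient errors are at most $\epsilon/3$ and relative cost errors are at most $1/2$. This is the event on which that theorem is proved. While the estimates are accurate, the algorithm produces a run. Indeed, each PG step lowers the cost and stays in a ball contained in $\mathcal S_{\gamma_k}$~\cite[Lemma 3, Theorem 1]{source}, and (R3) holds with $\Phi(s)=27s^3/((1-\zeta)\ell_0^2)$~\cite[Lemma 9]{source}. The discount update of~\cite{perdomo} satisfies (R3) with $\Phi(s)=8s$.

If $\Jb<\infty$ and the estimates are accurate, each stage multiplies $\gamma$ by at least $1+\zeta\ell_0/(3\Jb-\ell_0)$. The algorithm then returns a stabilizing gain~\cite[Theorem 2]{source}.

\section{Counterexample Design}\label{sec:design}
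We build a system in which the first input alone can lower the spectral radius steadily, but only down to an unstable level. The gains that achieve this level will lie in a basin of the spectral radius that even both inputs together cannot leave. A weak second actuator is barely used while the cost is bounded, and the cost stays bounded until the iterates are inside the basin.

\subsection{Inward Directions}
We first give a condition that keeps $\epsilon$-stationary points away from the stability boundary. The \emph{margins} at radius $\varrho$ of a monic real polynomial $f$ are
\[
f(\varrho),\ -f(-\varrho)\quad\text{if }\deg f=1,\qquad\qquad
f(\varrho),\ f(-\varrho),\ \varrho^2-f(0)\quad\text{if }\deg f=2 .
\]
By the Schur--Cohn test, they are all positive exactly when $\rho(f)<\varrho$. Recall also that a factorization into pairwise coprime monic factors extends analytically to nearby polynomials.

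\begin{definition}(Inward Direction)\label{def:inward}
Let $\chi$ be a monic real polynomial with $\varrho=\rho(\chi)>0$. A real polynomial $v$ of lower degree is inward at $\chi$ if there are pairwise coprime monic real factors $\chi=f_0f_1\cdots f_q$ such that:
\begin{enumerate}[leftmargin=*]
\item $\rho(f_0)<\varrho$, and $\deg f_j\in\{1,2\}$ and $f_j(0)\ne0$ for $j\ge1$;
\item every margin of $f_1,\dots,f_q$ at radius $\varrho$ that vanishes has positive derivative when $\chi$ moves in the direction $v$ with $\varrho$ fixed.
\end{enumerate}
\end{definition}

The set of pairs $(\chi,v)$ with $v$ inward is open, because nonzero margins stay nonzero and positive derivatives stay positive. Inwardness is preserved by positive rescaling of $z$ or $v$, and by multiplying $\chi$ and $v$ by a power of $z$. A perturbation of a matrix is called inward if the induced derivative of its characteristic polynomial is inward.

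\begin{lemma}\label{lem:barrier}
For any system, suppose that $\bar\gamma\rho(A_{\bar K})^2=1$ and that the gain direction $\dot K$ is inward at $A_{\bar K}$. Then $\langle\nabla J_\gamma(K),\dot K\rangle\to-\infty$ as $(\gamma,K)\to(\bar\gamma,\bar K)$ with $K\in\mathcal S_\gamma$.
\end{lemma}

The proof is in Appendix~\ref{app:barrier}. It extends the expansion at one simple pole used in~\cite[Appendix D]{source} to several poles, which may be complex or double.

\subsection{A Family of Quintics}
For $\theta\in\R^4$ define
\[
\chi_0(\theta)=z^5+\theta_1z^4+\theta_2z^3+\theta_3\eta_1+\theta_4\eta_2,\qquad
\eta_1=-10z^2+5z-1,\quad \eta_2=7z^2-2z .
\]
The map $\chi_0$ is injective, and $\chi_0(\theta^*)=(z-1)^5$ for $\theta^*=(-5,10,1,0)$. In a limit, the whole family will be reached by two inputs, and the plane $\mathcal P=\{\chi_0(a,b,1,0):a,b\in\R\}$ by the first input.

Let $c_k$ be the coefficient of $z^k$ in a monic quintic with $c_0\ne0$. Let $\xi_1,\dots,\xi_5$ be the reciprocals of its roots, and let $\sigma_k$ be their elementary symmetric functions. Then $\sigma_k=(-1)^kc_k/c_0$. In particular, $\mathcal P$ is defined by
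\begin{equation}\label{eq:plane}
\sigma_1=5,\qquad\sigma_2=10,\qquad\sigma_5=1 .
\end{equation}

\begin{lemma}\label{lem:trap}
There is a closed ball $\mathcal B$ centered at $\theta^*$ such that $\rho(\chi_0(\theta))>1$ on $\mathcal B\setminus\{\theta^*\}$.
\end{lemma}
\begin{proof}
Choose $\mathcal B$ so small that $\xi_i=1+s_i$ with $|s_i|<1/2$. Every member of the family satisfies $2c_2+7c_1+15c_0=0$, that is, $2\sigma_2-7\sigma_1+15=0$. Substituting $2\sigma_2=\sigma_1^2-\sum\xi_i^2$ gives
\begin{equation}\label{eq:trap}
\sum_i(s_i-s_i^2)=-\Big(\sum_is_i\Big)^2\le0 .
\end{equation}
Suppose that $\rho(\chi_0(\theta))\le1$, so that $|1+s_i|\ge1$ for all $i$. Write $s_i=x+\mathrm iy$. Then $\operatorname{Re}(s_i-s_i^2)=x-x^2+y^2$. For $x\ge0$ this is positive unless $s_i=0$. For $x<0$ we have $y^2\ge-2x-x^2$, so it is at least $|x|(1-2|x|)>0$. Hence \eqref{eq:trap} forces all $s_i=0$.
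\end{proof}

The plane $\mathcal P$ has no other obstruction, as the next lemma shows. It is proved in Appendix~\ref{app:plane}.

\begin{lemma}\label{lem:plane}
\begin{enumerate}[leftmargin=*]
\item Every $\chi\in\mathcal P$ other than $(z-1)^5$ has $\rho(\chi)>1$.
\item At each such $\chi$, and at each $\chi=z^5+az^4+bz^3\ne z^5$, some $v\in\operatorname{span}\{z^3,z^4\}$ is inward.
\end{enumerate}
\end{lemma}

\subsection{Realization by a Symmetric System}
For $\tau>0$ let $D=\diag(d_1,d_2,d_3)=\diag(-\tau,0,\tau)$ and $d(z)=z^3-\tau^2z$. Define $E\in\R^{3\times2}$, with any choice of square roots, by
\begin{equation}\label{eq:E}
(E_{i1}+\mathrm iE_{i2})^2=2\tau^4\,\frac{\eta_2(d_i)+\mathrm i\,\eta_1(d_i)}{d'(d_i)},\qquad i=1,2,3 .
\end{equation}
Since $|d'(d_i)|\ge\tau^2$, we have $E=O(\tau)$. Put
\[
M(X)=\begin{bmatrix}X&E^\top\\E&D\end{bmatrix},\qquad
X^\circ=\begin{bmatrix}0&\tau^2\\\tau^2&1/\tau\end{bmatrix}.
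\]
Let $\mathcal X$ be the set of $X\in\R^{2\times2}$ with the same second row as $X^\circ$.

\begin{proposition}\label{prop}
There is $\varrho_1>1$ such that, for every sufficiently small $\tau$, some bounded open set $\mathcal V\subset\R^{2\times2}$ has the following properties.
\begin{enumerate}[leftmargin=*]
\item $\rho(M(X))>1/2$ on $\overline{\mathcal V}$ and $\rho(M(X))>\varrho_1$ on $\partial\mathcal V$, while $\rho(M(X))<\varrho_1$ at some point of $\mathcal V$.
\item Every $X\in\mathcal X$ with $\rho(M(X))\le\varrho_1$ lies in $\mathcal V$.
\item At every $X\in\mathcal X$ with $\rho(M(X))\ge\varrho_1$, some perturbation of the first row of $X$ is inward.
\end{enumerate}
Moreover, $\rho(M(\cdot))$ has bounded sublevel sets on $\mathcal X$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The characteristic polynomial.} By \eqref{eq:E} and partial fractions,
\[
E^\top(zI-D)^{-1}E=h(z)I+\frac{\tau^4}{d(z)}\begin{bmatrix}\eta_2&\eta_1\\\eta_1&-\eta_2\end{bmatrix},
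\qquad h(z)=\frac12\sum_i\frac{E_{i1}^2+E_{i2}^2}{z-d_i}.
\]
Taking a Schur complement gives $\det(zI-M(X))=\chi_\tau(\theta(X))$, where
\begin{align*}
\chi_\tau(\theta)&=\det(zI-M(0))+\theta_1(z-h)d+\theta_2d+\theta_3\eta_1+\theta_4\eta_2,\\
\theta(X)&=\big(-\Tr X,\ \det X,\ -\tau^4(X_{12}+X_{21}),\ \tau^4(X_{22}-X_{11})\big).
\end{align*}
Since $M(0)=O(\tau)$, the affine map $\chi_\tau$ tends to $\chi_0$ as $\tau\to0$.

On $\mathcal X$, the pair $(a,b)=(\theta_1,\theta_2)$ is an affine coordinate system, and
\begin{equation}\label{eq:theta}
\theta_3=1-\tau^6+\tau a+\tau^2b,\qquad\theta_4=2\tau^3+\tau^4a .
\end{equation}
Thus on $\mathcal X$ the characteristic polynomial is $g_5+ag_4+bg_3$, where $g_k$ is monic of degree $k$ and tends to $z^k$ as $\tau\to0$. Its coefficients of $z^4$ and $z^3$ show that, uniformly for small $\tau$,
\begin{equation}\label{eq:ab}
|a|\le c(1+\varrho),\qquad |b|\le c(1+\varrho)^2,\qquad\text{where }\varrho=\rho(M(X)).
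\end{equation}
This proves the last assertion.

\textbf{Step 2: The basin.} By Lemmas~\ref{lem:trap} and~\ref{lem:plane} and compactness, we can fix $\varrho_1>1$ so close to $1$ that $\rho(\chi_0)>\varrho_1$ on $\partial\mathcal B$, and that $\rho(\chi_0(a,b,1,0))\le\varrho_1$ implies $(a,b,1,0)\in\operatorname{int}\mathcal B$. Let $\mathcal V=\{X:\theta(X)\in\operatorname{int}\mathcal B\}$. This set is bounded, since $X_{11}$, $X_{22}$, $X_{12}+X_{21}$ and $X_{12}X_{21}$ are bounded on it.

The map $\theta$ sends $\overline{\mathcal V}$ into $\mathcal B$ and $\partial\mathcal V$ into $\partial\mathcal B$, and $\rho(\chi_\tau)\to\rho(\chi_0)$ uniformly on $\mathcal B$. This gives the first two inequalities in part~1. For the third, take the point of $\mathcal X$ with $(a,b)=(-5,10)$, at which $\theta\to\theta^*$.

If part~2 failed along a sequence $\tau\to0$, then \eqref{eq:theta} and \eqref{eq:ab} would give a limit point $(a,b,1,0)\notin\operatorname{int}\mathcal B$ with $\rho(\chi_0(a,b,1,0))\le\varrho_1$. This contradicts the choice of $\varrho_1$.

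\textbf{Step 3: Inward directions.} Suppose that part~3 fails along a sequence $\tau\to0$, at polynomials $\chi$ with $\varrho=\rho(\chi)\ge\varrho_1$. If $\varrho$ is bounded, a subsequence converges to a member of $\mathcal P$ with radius above $1$. Otherwise we may assume $\varrho\to\infty$. By \eqref{eq:ab}, a subsequence of $\varrho^{-5}\chi(\varrho z)$ then converges to a polynomial $z^5+\bar az^4+\bar bz^3$ of radius $1$, while $\varrho^{-k}g_k(\varrho z)\to z^k$. In both cases Lemma~\ref{lem:plane} and openness eventually give an inward direction in $\operatorname{span}\{g_3,g_4\}$, a contradiction.
\end{proof}

\section{Algorithm Analysis}\label{sec:analysis}
\subsection{Failure with Two Inputs}
For $A\in\mathbb S^n$, $W\in\R^{n\times2}$ and $\beta\in\R$, let $\mathsf G(A,W,\beta)$ be the system with
\[
B=W\Lambda_\beta,\qquad C=W^\top,\qquad\Lambda_\beta=\diag(1,\beta).
\]
It is symmetric collocated when $W$ has rank two and $\beta>0$. The parameter $\beta$ is the strength of the second actuator.

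\begin{theorem}\label{thm:fail}
Let $n\ge5$, $r>1$, $0<\delta<1$ and $W^\circ=[e_1\ e_2]$. There are $\lambda>2$, a matrix $A^\circ\in\mathbb S^n$ with $\|A^\circ-\lambda e_2e_2^\top\|<\delta$, and a neighborhood $\mathcal N$ of $(A^\circ,W^\circ)$ in $\mathbb S^n\times\R^{n\times2}$ with the following properties.
\begin{enumerate}[leftmargin=*]
\item For $(A,W)\in\mathcal N$ and $\beta>0$, the system $\mathsf G(A,W,\beta)$ lies in $\mathcal C(2,n)$, has $\mu<\delta$, and has exactly one unstable eigenvalue. Deleting its first input and output leaves a system in $\mathcal C(1,n)$.
\item Each of these two-input systems has $\Jb=\infty$, for all $Q$, $R$, $\epsilon$ and $\gamma_0$.
\item Given $Q$, $R$, $\epsilon$, $\Phi$ and $\gamma_0<\rho(A^\circ)^{-2}$, there are $\beta_0>0$ and a neighborhood $\mathcal N'\subset\mathcal N$ of $(A^\circ,W^\circ)$ such that, for $(A,W)\in\mathcal N'$ and $0<\beta<\beta_0$, every run on $\mathsf G(A,W,\beta)$ satisfies
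\[
\rho(A_{K_k})>r\quad\text{and}\quad\gamma_k<r^{-2}\qquad\text{for all }k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
With $\tau$ small, set
\[
A^\circ=2rM(X^\circ)\oplus0_{n-5},\quad \lambda=2r/\tau,\quad \mathcal U=2r(X^\circ-\mathcal V),\quad r_1=2r\varrho_1,\quad\gamma_c=r_1^{-2}.
\]
Since $A^\circ=\lambda e_2e_2^\top+O(r\tau)$, we can fix $\tau$ so that Proposition~\ref{prop} applies, $\|A^\circ-\lambda e_2e_2^\top\|<\delta$, and $\rho(A^\circ)>r_1$. Choose $\mathcal N$ so that, on it, $W$ has rank two, $\rho(A)>r_1$, and $\|Ax\|<\delta$ for all unit vectors $x\perp We_2$. This gives part~1.

By Proposition~\ref{prop} and compactness of $\overline{\mathcal U}$, we can shrink $\mathcal N$ so that the function $\Delta\mapsto\rho(A-W\Delta W^\top)$ is
\begin{equation}\label{eq:basin}
\text{above $r$ on $\overline{\mathcal U}$,}\qquad\text{above $r_1$ on $\partial\mathcal U$,}\qquad\text{below $r_1$ somewhere in $\mathcal U$.}
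\end{equation}
Note that $A_K=A-W(\Lambda_\beta K)W^\top$ and that $\gamma_0<\gamma_c$.

\textbf{Step 1: The bound is infinite.} Let $r_*\in(r,r_1)$ be the minimum of this function on $\overline{\mathcal U}$, and let $\gamma\in[\gamma_c,r_*^{-2})\subset[\gamma_0,1]$. On the compact set $\Lambda_\beta^{-1}\overline{\mathcal U}$, the cost $J_\gamma$ is lower semicontinuous by \eqref{eq:lower}. It is finite somewhere and infinite on the boundary. It therefore has an interior minimizer, which is a stationary point of cost at least $\ell_0/(1-\gamma r_*^2)$. Letting $\gamma\uparrow r_*^{-2}$ proves part~2.

\textbf{Step 2: A dead second actuator.} Consider $\mathsf G(\omega^\circ)$ with $\omega^\circ=(A^\circ,W^\circ,0)$. We claim that its $\epsilon$-stationary points with $\gamma\in[\gamma_0,\gamma_c]$ have cost strictly below some finite constant $J_0$.

At such a point the first row of $K$ is bounded, by the last assertion of Proposition~\ref{prop}. The second column of $B$ is zero, so the second row of the gradient is $2e_2^\top RK\,C\Sigma C^\top$. Since $C\Sigma C^\top\succeq I$, we get $\|e_2^\top RK\|\le\epsilon/2$, and the second row of $K$ is bounded too. A sequence of such points with cost tending to infinity would therefore accumulate at some $(\bar\gamma,\bar K)$ with $\rho(A_{\bar K})=\bar\gamma^{-1/2}\ge r_1$. Part~3 of Proposition~\ref{prop} supplies an inward direction there. Lemma~\ref{lem:barrier} then contradicts $\epsilon$-stationarity, which proves the claim.

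\textbf{Step 3: A weak second actuator.} Write $J^\omega$ for the cost of $\mathsf G(\omega)$, and let $\nu=\max\{J^{\omega^\circ}_{\gamma_0}(0)+1,\Phi(J_0)\}$. We claim that for $\omega=(A,W,\beta)$ near $\omega^\circ$, all $\gamma\in[\gamma_0,\gamma_c]$ and $K$ with $J^\omega_\gamma(K)\le\nu$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item if $\|\nabla J^\omega_\gamma(K)\|_F\le\epsilon$, then $J^\omega_\gamma(K)<J_0$;
\item $\rho(A_K)>r$;
\item if $\gamma=\gamma_c$, then $\Lambda_\beta K\in\mathcal U$.
\end{enumerate}
At $\omega^\circ$, (i) is Step~2, and (ii) and (iii) follow from parts~1 and~2 of Proposition~\ref{prop}. Let $\omega$ range over a small compact neighborhood of $\omega^\circ$. By \eqref{eq:lower}, the triples $(\omega,\gamma,K)$ under consideration form a compact set, on which the cost and gradient are continuous. The triples that violate (i), (ii) or (iii) form a closed subset. Its projection to $\omega$ is compact and misses $\omega^\circ$, which proves the claim. Also $J^\omega_{\gamma_0}(0)\le\nu$ near $\omega^\circ$. This determines $\mathcal N'$ and $\beta_0$.

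\textbf{Step 4: Every run is trapped.} Suppose that $\gamma_k\le\gamma_c$ and $J_{\gamma_k}(K_k)\le\nu$, as holds for $k=0$. Then $\rho(A_{K_k})>r$ by (ii). By (R2) and (i) we have $J_{\gamma_k}(K_{k+1})<J_0$, so (R3) gives $J_{\gamma_{k+1}}(K_{k+1})\le\nu$. This induction continues up to the first index $l$, if there is one, with $\gamma_l>\gamma_c$.

At that index $J_{\gamma_c}(K_l)\le J_{\gamma_l}(K_l)\le\nu$, so $\Lambda_\beta K_l\in\mathcal U$ by (iii). For $k\ge l$, the set $\Lambda_\beta\mathcal S_{\gamma_k}$ misses $\partial\mathcal U$ by \eqref{eq:basin}. Hence (R1) keeps $\Lambda_\beta K_k$ in $\mathcal U$, where $\rho(A_{K_k})>r$. Finally, $K_k\in\mathcal S_{\gamma_k}$ gives $\gamma_k<r^{-2}$.
\end{proof}

{\bf Discussions.} Part~3 covers exact gradients, every smaller tolerance and every slower discount schedule, so more samples do not help. It also has two versions with $C=B^\top$ and $Q=I$. Take $Q=I$, $R=I$ and $\beta<\min\{\beta_0,1\}$ in the theorem.
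\begin{itemize}[leftmargin=*]
\item On the system with $B=C^\top=W\Lambda_\beta$ and $R=I$, every run with tolerance at most $\beta\epsilon$ fails. The substitution $K\mapsto K\Lambda_\beta$ turns it into a run on $\mathsf G(A,W,\beta)$.
\item On the system with $B=C^\top=W$ and $R=\diag(1,\beta^{-2})$, every run with tolerance $\epsilon$ fails. Here the substitution is $K\mapsto\Lambda_\beta^{-1}K$.
\end{itemize}
Part~2 needs no imbalance between the inputs, while part~3 does. The thresholds on $\tau$ and $\beta$ come from compactness and are not explicit.

\subsection{Finite Cost Bounds}
We now give the positive results, whose proofs are in Appendix~\ref{app:positive}. The first allows an unrestricted gain and any number of unstable modes.

\begin{theorem}\label{thm:small}
Consider a system in $\mathcal C(m,n)$ with $n-m\le2$ and normal form \eqref{eq:normal}. Suppose that $\operatorname{rank}E=n-m$ and, if $n-m=2$, that $EE^\top$ does not commute with $D$. Then $\Jb<\infty$ for all $Q$, $R$, $\epsilon$ and $\gamma_0$.
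\end{theorem}

\textbf{Proof Sketch.} With at most two unactuated states, stationarity forces $\gamma\Sigma A_K^\top P$ to be symmetric up to an error $O(J)$, even when $K$ is far from symmetric. Comparison with $K_\mu$ then bounds $\partial_\gamma\log J$ on the $\epsilon$-stationary set, which rules out a blow-up.

\medskip
For the second result, define $\Jb_{\rm sym}$ in the same way as $\Jb$, with $J_\gamma$ restricted to $\mathbb S^m$. Let $J^\star=\min_{K\in\mathbb S^m}J_1(K)$.

\begin{theorem}\label{thm:sym}
For every system in $\mathcal C(m,n)$ in normal form, $J_\gamma$ is convex on $\mathbb S^m$, and
\[
J^\star\le\Jb_{\rm sym}\le\Big(\sqrt{J^\star}+\frac{\epsilon}{\sqrt{\ell_0}}\Big)^2,\qquad
\frac{\ell_0}{1-\mu^2}\le J^\star\le\frac{\ell_1\big(n+m(1+\|A\|)^2\big)}{1-\mu^2}.
\]
\end{theorem}

When $C=B^\top$, a gain is symmetric in normal form exactly when $K=K^\top$. A learner can impose this constraint without knowing the model, and doing so removes the obstruction of Theorem~\ref{thm:fail}.

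Below, ``almost every'' refers to Lebesgue measure on $(A,B)\in\mathbb S^n\times\R^{n\times m}$.

\begin{corollary}\label{cor}
\begin{enumerate}[leftmargin=*]
\item For all weights, $\Jb<\infty$ for every system in $\mathcal C(1,n)$, every controllable system in $\mathcal C(m,n)$ with $n\le m+1$, and almost every system in $\mathcal C(m,m+2)$.
\item If $m\ge2$ and $n\ge m+3$, some controllable system in $\mathcal C(m,n)$ has $\Jb=\infty$ for $Q=I$, $R=I$.
\item Almost every system in $\mathcal C(2,n)$ has $\Jb<\infty$ if and only if $n\le4$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $m=1$ every gain in normal form is symmetric, so Lemma~\ref{lem:normal} and Theorem~\ref{thm:sym} apply. The hypothesis of Theorem~\ref{thm:small} is empty for $n=m$ and follows from controllability for $n=m+1$. For $n=m+2$ and $m\ge2$, it fails only on a proper algebraic subset. This proves part~1, and part~3 then follows from Theorem~\ref{thm:fail} and Lemma~\ref{lem:normal}.

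For part~2, take a controllable system with $n-m+2$ states from the open set in Theorem~\ref{thm:fail}. Form its direct sum with $(0,I_{m-2},I_{m-2})$, which leaves $\mu$ unchanged. If $K$ is one of the stationary points found in Step~1 of that proof, then $K\oplus0$ is stationary by \eqref{eq:grad}, and its cost is at least as large.
\end{proof}

\section{Conclusion}
The single-input guarantee of~\cite{source} can be explained by convexity, and it extends to any number of inputs if the gain is kept symmetric. With an unrestricted gain, the uniform cost bound is finite for almost every system in $\mathcal C(m,n)$ with at most two unactuated states, and it can be infinite with three. With two sufficiently unbalanced inputs and five states, the discount method itself can fail on an open set of systems. We have not decided the null set excluded by Theorem~\ref{thm:small} when $n=m+2$, or whether the systems with $\Jb=\infty$ contain an open set when $m\ge3$ and $n=m+3$.

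\begin{thebibliography}{99}\small
\bibitem{source} A. Zhang, M. Chi, X. Wang, and L. Ye. Model-free output feedback stabilization via policy gradient methods. arXiv:2601.19284, 2026.
\bibitem{fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{ICML}, 2018.
\bibitem{lamperski} A. Lamperski. Computing stabilizing linear controllers via policy iteration. In \emph{IEEE CDC}, 2020.
\bibitem{perdomo} J. C. Perdomo, J. Umenberger, and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. In \emph{NeurIPS}, 2021.
\bibitem{zhao} F. Zhao, X. Fu, and K. You. Convergence and sample complexity of policy gradient methods for stabilizing linear systems. arXiv:2205.14335.
\bibitem{willems} J. C. Willems. Realization of systems with internal passivity and symmetry constraints. \emph{J. Franklin Inst.}, 301:605--621, 1976.
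\bibitem{pates} R. Pates, C. Bergeling, and A. Rantzer. On the optimal control of relaxation systems. arXiv:1909.07219, 2019.
\bibitem{bu} J. Bu, A. Mesbahi, and M. Mesbahi. On topological properties of the set of stabilizing feedback gains. arXiv:1904.08451, 2019.
\bibitem{fatkhullin} I. Fatkhullin and B. Polyak. Optimizing static linear feedback: Gradient method. \emph{SIAM J. Control Optim.}, 59, 2021.
\bibitem{feng} H. Feng and J. Lavaei. Escaping locally optimal decentralized control polices via damping. arXiv:1905.09915, 2019.
\bibitem{lofberg} J. L\"ofberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.
\bibitem{ahmadi} A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.
\bibitem{blondel} V. D. Blondel, M. G\"urb\"uzbalaban, A. Megretski, and M. L. Overton. Explicit solutions for root optimization of a polynomial family with one affine constraint. \emph{IEEE Trans. Autom. Control}, 57, 2012.
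\bibitem{tan} K. Tan and K. M. Grigoriadis. Stabilization and $H^\infty$ control of symmetric systems: An explicit solution. \emph{Systems Control Lett.}, 44, 2001.
\bibitem{xiao} L. Xiao, S. Boyd, and S.-J. Kim. Distributed average consensus with least-mean-square deviation. \emph{J. Parallel Distrib. Comput.}, 67, 2007.
\bibitem{dhingra} N. K. Dhingra and M. R. Jovanovi\'c. Convex synthesis of symmetric modifications to linear systems. In \emph{American Control Conference}, 2015.
\bibitem{parrott} S. Parrott. On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem. \emph{J. Funct. Anal.}, 30, 1978.
\bibitem{dries} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{boyd} S. Boyd and L. Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.
\end{thebibliography}

\appendix
\section{Proofs of Preliminary Results}\label{app:prelim}
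\begin{proof}[Proof of Lemma~\ref{lem:normal}]
\textbf{Part 1:} After an orthogonal change of state, $B=[I_m\ 0]^\top S$ with $S$ invertible. Then $C=T'[I_m\ 0]$, where $T'=TS^\top$ has full column rank. Put $\widetilde K=SKT'$ and replace $R$ by $S^{-\top}RS^{-1}$. The closed loop and the cost are unchanged, and $\nabla_KJ_\gamma=S^\top(\nabla_{\widetilde K}J_\gamma)T'^\top$. The linear map $Z\mapsto S^\top ZT'^\top$ is injective, which gives the claims.

\textbf{Part 2:} Parrott's theorem~\cite{parrott} states that the least norm of a $2\times2$ block matrix, over all choices of its upper left block, is the larger of the norms of its second block row and its second block column. In \eqref{eq:normal} both norms equal $\mu$. Averaging an optimal matrix with its transpose gives a symmetric optimal matrix. For symmetric matrices the norm equals the spectral radius.

\textbf{Part 3:} The form $I-A^2$ is nondegenerate and has exactly one negative eigenvalue. It is negative on $w=(I-A^2)^{-1}B$. It is therefore positive definite on the orthogonal complement of $w$ with respect to this form, which is $\ker B^\top$. Hence $\mu<1$.
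\end{proof}

\section{Proofs Omitted in Section~\ref{sec:design}}
\subsection{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}
Let $M=\sqrt\gamma A_K$, and rescale the factorization of Definition~\ref{def:inward} to radius $1$. Near $(\bar\gamma,\bar K)$, the factors $f_j$ and the corresponding real spectral projectors $\Pi_j$ of $M$ are analytic in $(\gamma,K)$. For $K\in\mathcal S_\gamma$,
\[
J_\gamma(K)=\sum_{i,j}J_{ij},\qquad J_{ij}=\sum_{t\ge0}\big\langle H^{1/2}M^t\Pi_i,\ H^{1/2}M^t\Pi_j\big\rangle .
\]
Suppose that $i\ne j$ or $i=j=0$. At $(\bar\gamma,\bar K)$, no root of $f_i$ times a root of $f_j$ equals $1$, since such roots would be conjugate points of the unit circle. So $I-M\Pi_i\otimes M\Pi_j$ is invertible there, and $J_{ij}$ extends analytically.

Now let $j\ge1$ and $Z_t=H^{1/2}M^t\Pi_j$. If $f_j=z-\xi$, then $J_{jj}=\|Z_0\|_F^2/((1-\xi)(1+\xi))$. If $f_j=z^2-cz+c'$, then $Z_{t+2}=cZ_{t+1}-c'Z_t$. Put
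\[
V_t=\frac{\|Z_{t+1}+(1-c)Z_t\|_F^2}{f_j(1)}+\frac{\|Z_{t+1}-(1+c)Z_t\|_F^2}{f_j(-1)} .
\]
The recurrence gives $V_t-V_{t+1}=2(1-c')\|Z_t\|_F^2$. Therefore $J_{jj}=V_0/(2(1-f_j(0)))$.

Both numerators in $V_0$ are positive at $(\bar\gamma,\bar K)$. Otherwise $M\Pi_j=(c\mp1)\Pi_j$, and taking traces gives $M\Pi_j=\pm\Pi_j$. Then the margin $f_j(\pm1)$ vanishes. Moreover $\pm I-M$ has nullity two, so $\det(\pm I-M)$ has zero derivative in every direction. By coprimality, so does $f_j(\pm1)$. This contradicts inwardness.

Thus $J_\gamma(K)$ is an analytic function plus finitely many terms $\psi/(gg')$. Here $\psi$ is analytic and positive, and $g,g'$ are margins, which are positive on $\mathcal S_\gamma$. The derivative of such a term along $\dot K$ is
\[
\frac{\psi}{gg'}\Big(\frac{\dot\psi}{\psi}-\frac{\dot g}{g}-\frac{\dot g'}{g'}\Big).
\]
This is bounded if neither margin vanishes at $(\bar\gamma,\bar K)$, and by inwardness it tends to $-\infty$ otherwise. Some margin vanishes there, because $\rho(M)=1$. \qed

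\subsection{Proof of Lemma~\ref{lem:plane}}\label{app:plane}
If $\chi\in\mathcal P$ and $\rho(\chi)\le1$, then $\sigma_5=1$ forces $|\xi_i|=1$, and $\sigma_1=5$ forces $\xi_i=1$. This proves part~1. For part~2, let $\varrho=\rho(\chi)$. We distinguish cases by the number of peripheral roots.

\textbf{At most two.} This case includes $z^5+az^4+bz^3$. Write $\chi=f_0f_1$, where $f_1$ has degree $k\le2$ and contains exactly the peripheral roots. The derivative of $f_1$ in a direction $v$ is determined by $f_0\dot f_1\equiv v\pmod{f_1}$. Since $z$ is invertible modulo $f_1$, the polynomials $z^3$ and $z^4$ span all residues. We can therefore achieve $\dot f_1=z^k-f_1$. Margins are affine in the coefficients and positive at $z^k$, so this direction is inward.

In the remaining cases $\chi\in\mathcal P$ and $\varrho>1$. Five peripheral roots are excluded by $\sigma_5=1$.

\textbf{Four.} We show that this is impossible. The four peripheral $\xi_i$ have product $\pm\varrho^{-4}$. If the product is negative, they include both $1/\varrho$ and $-1/\varrho$, and the fifth $\xi_i$ is negative. Then $\sigma_1<2$, contrary to \eqref{eq:plane}.

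If the product is positive, they form two pairs, each with product $\varrho^{-2}$ and with real sums $t_1,t_2$. The fifth $\xi_i$ is $y=\varrho^4>1$. By \eqref{eq:plane} we have $\sum\xi_i=\sum\xi_i^2=5$, so
\[
t_1+t_2=5-y,\qquad t_1^2+t_2^2=5+4y^{-1/2}-y^2 .
\]
With $y=1+x$, the inequality $(t_1+t_2)^2\le2(t_1^2+t_2^2)$ becomes $8-4x+3x^2\le8(1+x)^{-1/2}$. For $x>0$, Taylor's theorem gives the opposite strict inequality.

\textbf{Three.} The three peripheral $\xi_i$ consist of a real number $s$ with $|s|=1/\varrho<1$, and a pair with product $w=s^2$ and real sum $t$, where $|t|\le2|s|$. For arbitrary real $(s,t,w)$ with $sw\ne0$, the conditions $\sigma_1=5$ and $\sigma_5=1$ say that the other two $\xi_i$ have sum $5-s-t$ and product $1/(sw)$. The condition $\sigma_2=10$ then reads
\[
\Psi(s,t,w):=\frac1{sw}+w+st+(s+t)(5-s-t)-10=0 .
\]
So every smooth curve in $\{\Psi=0\}$ gives a curve in $\mathcal P$, whose velocity lies in $\operatorname{span}\{z^3,z^4\}$. At our point,
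\begin{equation}\label{eq:psi}
s^{-3}-10+5s+(5-s)t-t^2=0 .
\end{equation}
This has three consequences.
\begin{itemize}[leftmargin=*]
\item We have $s>0$, since for $s<0$ the left side is less than $-10+5|s|+2s^2<0$.
\item We have $t\ne2s$, since at $t=2s$ the left side equals $s^{-3}(1-s)^3(1+3s+6s^2)>0$.
\item We have $\Psi_t=5-s-2t\ne0$. Indeed, \eqref{eq:psi} gives $\Psi_t^2=s^2+10s+4s^{-3}-15$, which is positive by the weighted AM--GM inequality because $s\ne1$.
\end{itemize}
By the implicit function theorem, we may choose the velocities $\dot s$ and $\dot w$ freely. Take $\dot w=1$ and $\dot s>0$ small.

The factors $f_1=z-1/s$ and $f_2=z^2-(t/w)z+1/w$ are coprime because $t\ne2s$. The vanishing margins $\varrho-1/s$ and $\varrho^2-1/w$ have positive derivatives. The only other margin that can vanish is $f_2(-\varrho)=(w\varrho^2+t\varrho+1)/w$, which does so when $t=-2s$. In that case $\Psi_t=5+3s>0$ and $\Psi_w=1-s^{-5}<0$. So $\dot t=-(\Psi_w+\Psi_s\dot s)/\Psi_t>0$ for small $\dot s$, and this margin also has positive derivative. \qed

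\section{Proofs Omitted in Section~\ref{sec:analysis}}\label{app:positive}
\subsection{Proof of Theorem~\ref{thm:small}}
By Lemma~\ref{lem:normal} we may work in normal form. All $n\times n$ matrices are partitioned as in \eqref{eq:normal}.

\textbf{Step 1: A linear test for symmetry.} Define the linear map
\[
\mathcal L(Y)=\big(Y_{11},\ \ E^\top Y_{21}-Y_{12}E,\ \ EY_{12}-Y_{21}E^\top+DY_{22}-Y_{22}D\big).
\]
We claim that $\mathcal L(Y)=0$ implies $Y=Y^\top$. This is clear for $n=m$. Otherwise let $G=EE^\top\succ0$ and $N=G^{-1}EY_{12}$. The second component gives $Y_{21}=NE$, and then $Y_{12}=E^\top N$. It remains to show that $N$ and $Y_{22}$ are symmetric, which is automatic for $n-m=1$.

For $n-m=2$, the third component reads $[G,N]+[D,Y_{22}]=0$. Write the skew parts of $N$ and $Y_{22}$ as $\alpha\Omega$ and $\alpha'\Omega$, where $\Omega$ is the rotation by a right angle. The symmetric part of the equation is $[\alpha G+\alpha'D,\Omega]=0$. Hence $\alpha G+\alpha'D$ is a multiple of $I$. Since $[G,D]\ne0$, this forces $\alpha=\alpha'=0$, which proves the claim. By linearity,
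\begin{equation}\label{eq:test}
\|Y-Y^\top\|_F\le c\,\|\mathcal L(Y)\|\qquad\text{for all }Y,
\end{equation}
with a constant $c$ that depends only on $D$ and $E$.

\textbf{Step 2: Stationary points nearly pass the test.} Let $K$ be $\epsilon$-stationary at some $\gamma\in[\gamma_0,1]$. Write $J=J_\gamma(K)$ and $Y=\gamma\Sigma A_K^\top P$. Implied constants below do not depend on $(\gamma,K)$. By \eqref{eq:lyap} and \eqref{eq:grad},
\begin{equation}\label{eq:Y}
A_KY=(\Sigma-I)P,\qquad A_KY-YA_K=\Sigma H-P,\qquad Y_{11}=\Sigma_{11}K^\top R-\tfrac12(\nabla J)^\top .
\end{equation}
Since $J=\Tr P=\Tr(H\Sigma)\ge\ell_0$, the matrices $P$, $\Sigma$, $K$ and $K\Sigma_{11}K^\top$ are $O(J)$. By the Cauchy--Schwarz inequality, so is $\Sigma_{11}K^\top$. Hence
\[
Y_{11}=O(J),\qquad KY_{11}=O(J),\qquad Y_{11}K-\Sigma_{11}K^\top RK=O(J).
\]
The diagonal blocks of the second identity in \eqref{eq:Y} are
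\begin{align*}
E^\top Y_{21}-Y_{12}E&=(\Sigma Q-P)_{11}-[X,Y_{11}]+KY_{11}+\big(\Sigma_{11}K^\top RK-Y_{11}K\big),\\
EY_{12}-Y_{21}E^\top+[D,Y_{22}]&=(\Sigma Q-P)_{22}.
\end{align*}
Thus $\mathcal L(Y)=O(J)$, and \eqref{eq:test} gives $Y-Y^\top=O(J)$.

\textbf{Step 3: Sensitivity to the discount factor.} Differentiating \eqref{eq:lyap} gives
\[
\Gamma:=\gamma\,\partial_\gamma J=\Tr(A_KY)=\Tr(\Sigma P)-J\ge0 .
\]
The matrix $Y$ is similar to $\sqrt\gamma\,(P^{1/2}\Sigma^{1/2})(\sqrt\gamma\,\Sigma^{1/2}A_K^\top P^{1/2})$. The two factors have squared Frobenius norms $\Gamma+J$ and $\Gamma$. The moduli of the eigenvalues of a matrix sum to at most its trace norm, so those of $Y$ sum to at most $\Gamma+J$. In a unitary Schur form of $Y$, the strictly upper triangular part has Frobenius norm at most $\|Y-Y^\top\|_F$. Therefore $\|Y\|_1\le\Gamma+O(J)$. Since $\|A_{K_\mu}\|=\mu$,
\[
\Gamma=\Tr(A_{K_\mu}Y)+\Tr\big((K_\mu-K)Y_{11}\big)\le\mu\|Y\|_1+O(J)\le\mu\Gamma+O(J).
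\]
As $\mu<1$, there is a constant $c_1$ such that $0\le\partial_\gamma\log J\le c_1$ at all $\epsilon$-stationary points.

\textbf{Step 4: No blow-up.} We use three standard facts~\cite{dries}. A semialgebraic subset of $\R$ that is unbounded above contains a ray. A semialgebraic surjection has a semialgebraic section. A semialgebraic function of one variable is eventually $C^1$ and monotone.

The $\epsilon$-stationary pairs form a semialgebraic set, on which $J$ is rational. If $\Jb=\infty$, these facts give a $C^1$ curve $(\gamma(s),K(s))$, $s\ge s_0$, in this set, with monotone coordinates and with $J=s$ along it. By Step~3 and \eqref{eq:lower},
\[
\frac1s=\frac{\mathrm d}{\mathrm ds}\log J\le c_1|\dot\gamma|+\frac{\epsilon}{\ell_0}\sum_{i,j}\frac{|\dot K_{ij}|}{1+K_{ij}^2}.
\]
By monotonicity, the right side has integral at most $c_1+\pi m^2\epsilon/\ell_0$ over $[s_0,\infty)$. The left side has infinite integral, a contradiction. \qed

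\subsection{Proof of Theorem~\ref{thm:sym}}
For $K\in\mathbb S^m$, membership in $\mathcal S_\gamma$ is the convex condition $I\pm\sqrt\gamma A_K\succ0$, and $\Sigma=(I-\gamma A_K^2)^{-1}$. Partial fractions, as in~\cite{xiao}, give
\[
J_\gamma(K)=\frac12\sum_{\pm}\Tr\Big(N_K\big(I\pm\sqrt\gamma A_K\big)^{-1}N_K^\top\Big),\qquad
N_K=\begin{bmatrix}Q^{1/2}\\R^{1/2}KB^\top\end{bmatrix}.
\]
The function $(x,S)\mapsto x^\top S^{-1}x$ is jointly convex for $S\succ0$~\cite[Section 3.1.7]{boyd}, and $N_K$ and $A_K$ are affine in $K$. Hence $J_\gamma$ is convex on $\mathbb S^m$.

By \eqref{eq:lower}, $J^\star$ is attained at some $K^\star$. This gain is stationary on $\mathbb S^m$, so $J^\star\le\Jb_{\rm sym}$. Now let $K$ be $\epsilon$-stationary on $\mathbb S^m$ at some $\gamma\le1$, with cost $J$. Convexity, the bound $J_\gamma(K^\star)\le J^\star$ and \eqref{eq:lower} give
\[
J-J^\star\le\epsilon\|K-K^\star\|_F\le\frac{\epsilon}{\sqrt{\ell_0}}\big(\sqrt J+\sqrt{J^\star}\big).
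\]
Dividing by $\sqrt J+\sqrt{J^\star}$ proves the upper bound on $\Jb_{\rm sym}$.

The lower bound on $J^\star$ follows from Lemma~\ref{lem:normal} and \eqref{eq:lower}. For the upper bound, evaluate $J_1=\Tr(H\Sigma)$ at $K_\mu$, where $\|\Sigma\|=(1-\mu^2)^{-1}$ and $\|K_\mu\|=\|A-A_{K_\mu}\|\le1+\|A\|$. \qed

\end{document}
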